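# The Price of Pre-Computed Indices in Restless Bandits with Global Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless multi-armed bandit with global rewards (RMAB-G), the reward is a non-separable function of all $N$ arms. An index policy ranks each arm without looking at the states of the others, so it may lose much of the optimal reward. We determine this loss, up to doubly logarithmic factors, for all monotone subadditive rewards. For two-state arms with monotone transitions, some pre-computed index policy is within $O(\log^2N)$ of the optimal adaptive policy, for every budget and discount factor. A construction from symplectic geometry shows that every index policy can lose $\Omega((\log N/\log\log N)^2)$. Without subadditivity the loss can be polynomial. We also prove a bound that is polylogarithmic in $N$ for arbitrary arms over a finite horizon.

## 1 Introduction

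Restless multi-armed bandits (RMABs) model a planner who can act on only $K$ of $N$ evolving arms per round. They are usually controlled through indices: a number is computed in advance for each arm and state, and the highest-ranked arms are pulled. For separable rewards, Whittle's index is asymptotically optimal under suitable conditions [2, 3].

Raman, Shi and Fang [1] introduced RMAB-G for applications such as food rescue, where the reward does not split across arms. They proposed Linear- and Shapley-Whittle indices and proved an asymptotic $1/K$ guarantee for the former under submodular rewards. They also found that adaptive policies can do much better than these indices when rewards are far from linear. This raises a basic question: is the loss due to the particular indices, or to pre-computation itself? They also left non-submodular rewards open.

We answer the question for all monotone subadditive rewards. The usual tool for submodular rewards is the correlation gap, which bounds the benefit of correlating the arms. For subadditive functions that gap is polynomial [6]. We use instead the fact that a planner can correlate its actions but cannot correlate the arms' noise.

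Our contributions are: (1) an $O(\log^2N)$ guarantee for deterministic, stationary indices, with no indexability, mixing or large-system assumption; (2) a lower bound of $\Omega((\log N/\log\log N)^2)$ for all index policies, so the exponent 2 is exact; (3) a reduction that obtains the indices from seven one-shot knapsack problems; and (4) an extension to arbitrary state spaces and transitions over a finite horizon.

## 2 Background and Notation

There are $N\ge3$ arms, a budget $1\le K\le N$ and a discount factor $\gamma\in(0,1)$. Except in Section 5, each arm is *off* (state 0) or *on* (state 1). In each round the planner sees the states $\mathbf s$, chooses $\mathbf a\in\{0,1\}^N$ with $\sum_i a_i\le K$, and receives $R(\mathbf s,\mathbf a)\ge0$. This is the sum of the global and per-arm rewards. The arms then move independently, and arm $i$ is on in the next round with probability $P_i(s_i,a_i,1)$. The value of a policy is
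$$V(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,R(\mathbf s^{(t)},\mathbf a^{(t)}).$$
OPT is the largest value over all history-dependent randomized policies.

Transitions are *monotone* if $P_i(s,a,1)$ is nondecreasing in $s$ and in $a$. This is the assumption on transitions in Theorem 3 and the main synthetic experiments of [1].

An *index policy* is a table $w_i(s)$, which may depend on the whole instance. It pulls the $K$ arms with the largest positive indices $w_i(s_i)$, or all arms with positive index if there are fewer. Ties are broken in a fixed order.

We call a set function *subadditive* if it is monotone, $f(\emptyset)=0$, and $f(A\cup B)\le f(A)+f(B)$. For $x\in[0,1]^N$, the random set $X(x)$ contains each $i$ independently with probability $x_i$. All $O(\cdot)$ constants are absolute.

## 3 Defining Subadditive Global Rewards

For a set $A$ of arms, let $(\mathbf s_A,\mathbf a_A)$ be the result of setting states and actions outside $A$ to zero.

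**Definition 1.** The reward $R$ is *subadditive* if $R(\mathbf 0,\mathbf 0)=0$, $R$ is nondecreasing in every coordinate, and for all $\mathbf s,\mathbf a,A$,
$$R(\mathbf s,\mathbf a)\le R(\mathbf s_A,\mathbf a_A)+R(\mathbf s_{A^c},\mathbf a_{A^c}).$$

This class includes the Linear, Probability, Max and Subset rewards of [1] with nonnegative weights, together with their per-arm reward $s_i/N$. It also includes rewards that are not submodular.

**Example 3.1.** Some pairs of volunteers can work together and others cannot. The reward is the size of the largest compatible team among the volunteers who are engaged and notified.

Subadditivity cannot be dropped from our results.

**Example 3.2.** Split the arms into $N/2$ pairs and let $K=2$. In every round each arm is on with probability $N^{-1/2}$, independently of the past. The reward is 1 if both arms of a pair are on and pulled. An adaptive policy earns at least $1/3$ per round. An index policy earns a reward only if the partner of its highest-ranked on arm is also on, which has probability at most $N^{-1/2}$.

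## 4 Index Policies for Subadditive Rewards

### 4.1 Defining the Indices

Let $H=\lfloor1/(1-\gamma)\rfloor$. For $a\in\{0,1\}$, put
$$\alpha_i^a=P_i(0,a,1),\qquad \beta_i^a=1-P_i(1,a,1),\qquad \delta_i^a=\max\{\beta_i^a,1/H\}.$$
For $s,a\in\{0,1\}$, let $f_{sa}(A)=R(s\mathbf 1_A,a\mathbf 1_A)$. Each $f_{sa}$ is subadditive.

**Definition 2.** A *one-shot problem* consists of a subadditive $g$, probabilities $p_i$, loads $\ell_i\ge0$ and a set of eligible arms. A set $S$ of eligible arms is *admissible* if $|S|=1$ or $\ell(S):=\sum_{i\in S}\ell_i\le K/12$. The task is to maximize $G(S)=\mathbb E\,g(X(p)\cap S)$ over admissible sets.

The table lists seven one-shot problems, one for each choice of $g$ in each row. A solution $S$ defines an index policy through the last column, with index 0 outside $S$.

| Policy | $g$ | $p_i$ | $\ell_i$ | $(w_i(0),w_i(1))$ on $S$ |
|---|---|---|---|---|
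| Steady | $f_{01}$ | $1$ | $1$ | $(1,1)$ |
| Steady | $f_{11}$ or $f_{10}$ | $\min\{1,\alpha_i^1/\delta_i^1\}$ | $1$ | $(1,1)$ |
| Hold | $f_{11}$ or $f_{10}$ | $\min\{1,\alpha_i^0/\delta_i^1\}$ | $p_i$ | $(0,1/\delta_i^1)$ |
| Repair | $f_{10}$ | $1$ | $\delta_i^0/\alpha_i^1$ | $(1,0)$ |
| Idle | $f_{10}$ | $\min\{1,\alpha_i^0/\delta_i^0\}$ | $0$ | $(0,0)$ |

An arm is eligible for Repair if $\alpha_i^1\ge\delta_i^0$ and $\beta_i^0<1/2$. All arms are eligible in the other rows.

### 4.2 Approximation Bounds

**Theorem 1.** Suppose that transitions are monotone, the reward is subadditive, and all arms start off. For every $K$ and $\gamma$, some index policy $\pi$ satisfies
$$\mathrm{OPT}\le O(\log^2N)\,V(\pi).$$
More precisely, if the seven one-shot problems are solved within a factor $c$, then the best of the seven resulting policies is within $O(c\log^2N)$ of OPT.

**Corollary 1.1.** Suppose that transitions are monotone, all transition probabilities lie in $(0,1)$, and the reward is subadditive. Then some index policy is within $O(\log^2N)$ of the optimal long-run average reward, from every initial state.

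The proof separates two advantages of an adaptive planner. First, it can choose among the arms that happen to be on. We reveal a small sample of its choice, large enough to predict more of the choice but too small to reveal much about the noise (Lemma 7). Second, it can direct its pulls according to earlier outcomes, which we handle by resampling its successes backward in time (Lemma 8). Full proofs are in Appendices A and B.

### 4.3 Limits of Pre-Computed Indices

**Theorem 2.** For all large $N$, there is an instance satisfying the hypotheses of Theorem 1 and Corollary 1.1 in which every index policy has value at most
$$O\!\left(\Big(\frac{\log\log N}{\log N}\Big)^2\right)\mathrm{OPT},$$
for every $\gamma$ and for the average reward. This remains true if the table is redrawn in each round using randomness and all earlier observations.

The reward is that of Example 3.1, with compatibility given by orthogonality in a symplectic space. Actions do not affect transitions in this instance. The MCTS policies of [1], run with exhaustive search, therefore maximize the current reward and are optimal. So they provably beat every possible index. The proof is in Appendix C.

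## 5 Arbitrary Arms

Now let the arms have any finite state space $\mathcal S$, any transitions and any initial states. Let $R(\mathbf s,\mathbf a)=f(\{(i,s_i,a_i):i\in[N]\})$, where $f$ is a subadditive function on triples. The objective is $\mathbb E\sum_{t<T}\gamma^tR(\mathbf s^{(t)},\mathbf a^{(t)})$.

**Theorem 3.** Some table of time-dependent indices $w_i(t,s)$ is within a factor $O(|\mathcal S|\,T^{1+1/K}\log^3N)$ of the optimal policy.

The proof is in Appendix D.

## 6 Related Works

**Restless Bandits.** Guha, Munagala and Shi [4] give constant-factor index policies for classes of RMABs with separable rewards. Chen et al. [5] obtain a $1/2$ approximation by decomposable policies in multi-agent problems with submodular rewards. We know of no earlier guarantee for RMAB-G with general subadditive rewards.

**Stochastic Probing.** Gupta, Nagarajan and Singla [7] asked whether adaptive probing gains only a polylogarithmic factor for maxima of linear functions. Li, Liu and Zhang [8] proved this. For Bernoulli elements they obtained $O(\log n/\log\log n)$ for maxima of 0/1 linear functions and $O(\log^3n)$ for subadditive functions. Inequality (3) below is a version of their 0/1 bound. We give a separate proof because we need the number of arms in the logarithm, rather than the number of trials. Rubinstein and Singla [9] prove an $\tilde\Omega(\log^2n)$ gap for probing under general downward-closed constraints. Theorem 2 concerns a different comparison: all states are visible, all probabilities are equal, and the only constraint is the budget.

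**Techniques.** Lemma 4 adapts the greedy approximation of subadditive functions by linear ones [10]. Lemma 5 uses the entropy argument from correlation rounding [11]. Its combination with Lemma 6 resembles the fingerprint method of Kleitman and Winston [12]. Random subsets of orthogonality graphs over finite fields were used by Conlon and Ferber [13] in Ramsey theory.

## 7 Limitations and Conclusion

**Limitations.** Theorem 1 reduces planning to one-shot problems, but it does not solve them in polynomial time. They include cardinality-constrained subadditive maximization, which any policy must also face. The discounted bound assumes that all arms start off, and our constants are large. A factor $(\log\log N)^2$ remains between Theorems 1 and 2. We do not know the right dependence on $T$ in Theorem 3.

**Conclusion.** For subadditive global rewards and monotone two-state arms, the worst-case price of pre-computation is $(\log N)^{2-o(1)}$. This price does not grow with the horizon or with the time the arms take to mix.

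## A Proofs of One-Shot Bounds

Let $f$ be subadditive and put $F(x)=\mathbb E f(X(x))$. Splitting $X(x)$ by independent uniform labels gives
$$F(x)\le nF(x/n)\qquad\text{for integers }n\ge1.\tag{1}$$

Throughout, $\mathcal P\subseteq[0,1]^N$ is compact, convex and downward closed, and $\Phi=\max_{\mathcal P}F$. We assume $\Phi>0$, since otherwise the bounds are trivial. The *rank* $\rho(Z)$ of a downward-closed family is the size of its largest member inside $Z$. Rank functions are subadditive.

Fix a sufficiently large absolute constant $D_0$. Let $D$ be the least integer with $D\ge D_0$ and $D\ln D\ge D_0\ln N$. Then $D=O(\log N/\log\log N)$.

### A.1 Reduction to Rank Functions

Call $i$ *large* if $f(\{i\})>4\Phi$ and *small* otherwise. For $k\ge0$, let $\lambda_k=4\Phi/2^k$. Let $\mathcal F_k$ consist of the sets $A$ of small arms such that $f(A')\ge\lambda_k|A'|$ for all $A'\subseteq A$, and let $\rho_k$ be its rank. Since $\lambda_k\rho_k\le f$,
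$$\mathbb E\,\rho_k(X(x))\le2^k\qquad(x\in\mathcal P).\tag{2}$$

**Lemma 4.** (a) If the marginals of a random set lie in $\mu\mathcal P$, its large arms have expected value at most $2\mu\Phi$.

(b) For every set $Z$ of small arms and every $k^*\ge0$,
$$f(Z)\le\lambda_{k^*}|Z|+2\sum_{k=0}^{k^*}\lambda_k\rho_k(Z).$$

*Proof.* (a) Let $x\in\mathcal P$ be supported on large arms. If $\sum x_i\le1/2$, counting the outcomes with exactly one arm gives $F(x)\ge\frac12\sum x_if(\{i\})$. If $\sum x_i>1/2$, scaling the sum down to $1/2$ would give a value above $\Phi$, which is impossible. Thus $\sum x_if(\{i\})\le2\Phi$, and subadditivity gives (a).

(b) For $k=k^*,\dots,0$, repeatedly delete subsets $A'$ with $f(A')<\lambda_k|A'|$ until the remainder $Z_k$ lies in $\mathcal F_k$. The sets deleted in the first phase have total value at most $\lambda_{k^*}|Z|$. Those deleted in phase $k-1$ have total value at most $2\lambda_k|Z_k|$. Finally $f(Z_0)\le\lambda_0|Z_0|$, and $|Z_k|\le\rho_k(Z)$ for all $k$. ∎

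### A.2 Selecting Among Available Arms

Let $W$ be a random set of size exactly $r$. Given $W$, draw $e_1,e_2,\dots$ independently and uniformly from $W$. Let $q_u$ be the law of $e_{u+1}$ given only $e_1,\dots,e_u$.

**Lemma 5.** Suppose $W$ always belongs to a downward-closed family with rank $\rho$. Let $B\ge e^{16}$, and let $m\ge16\ln N/\ln B$ and $1\le b\le r/8$ be integers. There is $j\le(m-1)b$ with the following property. If $x\in[0,1]^N$ is a function of $e_1,\dots,e_j$ and
$$\Pr\big[\min\{q_u(e_{u+1}),Bq_j(e_{u+1})\}>x_{e_{u+1}}/b\big]\le\tfrac14\qquad(j\le u<j+b),$$
then $\mathbb E\rho(X(x))\ge b/4$.

*Proof.* The draws are exchangeable, so the entropies $E_u=\mathrm H(e_{u+1}\mid e_1,\dots,e_u)$ are nonincreasing and lie in $[0,\ln N]$. Choose $j\in\{0,b,\dots,(m-1)b\}$ with $E_j-E_{j+b}\le(\ln N)/m$.

For $j\le u<j+b$, the variable $\ln\big(q_u(e_{u+1})/q_j(e_{u+1})\big)$ has mean $E_j-E_u$. Its negative part has mean at most 1, because $q\ln(q'/q)\le q'$. Markov's inequality gives
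$$\Pr[q_u(e_{u+1})>Bq_j(e_{u+1})]\le\frac{1+(\ln N)/m}{\ln B}\le\frac18.$$
Call $i$ *good* at step $u$ if $q_u(i)\le x_i/b$ and $i\notin\{e_{j+1},\dots,e_u\}$. A repeat has probability at most $b/r\le1/8$. Hence $e_{u+1}$ is good with probability at least $1/2$.

Condition on the first $j$ draws, and generate the next $b$ as follows. Let $v$ be the restriction of $q_u$ to good arms, with total mass $|v|\le1$. Sample a Poisson process on the arms with intensity $v$. If it is nonempty, let $e_{u+1}$ be a uniformly chosen point of it. This assigns mass $v(1-e^{-|v|})/|v|\le q_u$. If it is empty, draw $e_{u+1}$ from the normalized remainder of $q_u$. The draws then have their correct law.

At each step, add an independent Poisson process of intensity $x/b-v$. The $b$ resulting processes are independent, each with intensity $x/b$. So the support of their union is stochastically dominated by $X(x)$.

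The draws taken from Poisson points are distinct and form a member of the family. Since $1-e^{-|v|}\ge|v|/2$, their expected number is at least $b/4$. ∎

For a positively homogeneous function $h$, call a random set $Z$ *$h$-dominated* if
$$\mathbb E\prod_{i\in Z}(1+\theta_i)\le e^{h(\theta)}\qquad\text{for all }\theta\ge0.$$

**Lemma 6.** Let $Z$ be $h$-dominated. Condition on an event of probability at least $N^{-3}$, on which $W\subseteq Z$ has size $r\ge D$. Let $u\le r/D$. If $\theta\in[0,1]^N$ is a function of $e_1,\dots,e_u$ that always satisfies $h(\theta)\le r/D$, then $\mathbb E\,\theta_{e_{u+1}}\le1/8$.

*Proof.* Fix one possible value of $\theta$. Since $(1+D)^{\theta_i}\le1+D\theta_i$, before conditioning we have
$$\Pr\Big[\sum_{i\in Z}\theta_i\ge r/16\Big]\le e^rD^{-r/16}.$$
A union bound over the at most $N^u$ values, together with the conditioning, multiplies this by at most $N^{u+3}\le N^{4r/D}\le D^{4r/D_0}$. The result is at most $1/16$ when $D_0$ is large. Hence $\mathbb E\theta_{e_{u+1}}=\mathbb E\sum_{i\in W}\theta_i/r\le1/8$. ∎

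**Lemma 7.** Let $Y$ contain each $i$ independently with probability at most $p_i$, and let $Z\subseteq Y$ be any random set. For $\mathcal P=\{0\le x\le p:\sum x_i\le K\}$,
$$\mathbb Ef(Z)\le O(\log^2N)\,(1+\mathbb E|Z|/K)\,\Phi.$$

*Proof.* The marginals of $Z$ lie in $(1+\mathbb E|Z|/K)\mathcal P$, so Lemma 4(a) handles the large arms. Split the small arms of $Z$ into at most $1+|Z|/K$ sets of size at most $K$. If $K\le D^2$, each has value at most $4D^2\Phi$ and we are done.

Otherwise let $k^*$ be the largest integer with $2^{k^*}\le K/D^2$. For $0\le k\le k^*$, set
$$b=5\cdot2^k,\qquad B=K/b,\qquad m=\lceil16\ln N/\ln B\rceil,\qquad r_k=Dmb.$$
Note that $2^{k^*-k}D\le B\le N$. We claim that $\Pr[\rho_k(Y)\ge r_k]<N^{-3}$.

Suppose not. Condition on this event and choose $W\subseteq Y$ in $\mathcal F_k$ of size $r_k$. Take $j$ from Lemma 5 and put $x_i=\min\{Kq_j(i),p_i\}$, so that $x\in\mathcal P$.

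The inequality $\min\{q_u(i),Bq_j(i)\}>x_i/b$ forces $q_u(i)>p_i/b$. The indicator $\theta$ of the arms with this last property has $\langle p,\theta\rangle\le b\le r_k/D$. Also $Y$ is $\langle p,\cdot\rangle$-dominated, and $u<mb=r_k/D$. Lemma 6 therefore verifies the hypothesis of Lemma 5. It follows that $\mathbb E\rho_k(X(x))\ge b/4>2^k$, contradicting (2).

So, with probability at least $1-N^{-2}$, we have $\rho_k(Y)<r_k$ for all $k\le k^*$. By Lemma 4(b), every set of at most $K$ small arms in $Y$ then has value at most
$$8D^2\Phi+O(\Phi D\ln N)\sum_{k=0}^{k^*}\frac1{1+k^*-k}=O(\log^2N)\,\Phi.$$
On the remaining event, the small arms have total value at most $4N\Phi$. ∎

### A.3 Adaptive Trials

**Lemma 8.** Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_n$ be a filtration. Trial $j$ concerns a fixed arm $i_j$ and has a $\mathcal G_j$-measurable outcome $\omega_j\in\{0,1\}$. Put
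$$y_j=\Pr[\omega_j=1\mid\mathcal G_{j-1}],\qquad \bar x_i=\sum_{j:i_j=i}y_j.$$
Let $Z$ be the set of arms with a successful trial. If $\bar x\in M\mathcal P$ for a random integer $M\ge1$, then $\mathbb Ef(Z)\le O(\log^2N)\,\mathbb E[M]\,\Phi$.

*Proof.* Let $\hat x_i=\min\{1,\bar x_i\}$. We first show that every rank function satisfies
$$\mathbb E\rho(Z)\le D\max\{1,\,2\,\mathbb E\rho(X(\hat x))\}.\tag{3}$$

Choose a largest member of the family inside $Z$. Form $J$ by keeping each of its arms with probability $1/D$, using one independent coin per arm. Put $\mu=\mathbb E|J|=\mathbb E\rho(Z)/D$. We may assume $\mu\ge1$.

Let $J_j$ consist of the arms in $J$ with no success in the first $j$ trials. Then $J_n=\emptyset$, $J_0=J$, and $J_{j-1}$ is either $J_j$ or $J_j\cup\{i_j\}$. Define
$$\kappa_j=\Pr[J_{j-1}\ne J_j\mid\mathcal G_{j-1},J_j].$$

*Backward resampling.* Run all the trials, and take fresh independent uniforms $U_j$. Start from $J'_n=\emptyset$. For $j=n,\dots,1$, obtain $J'_{j-1}$ from $J'_j$ by adding $i_j$ if $U_j\le\kappa_j$, with $\kappa_j$ evaluated at $J'_j$.

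By backward induction, $J'_j$ and $J_j$ have the same joint law with the history $\mathcal G_j$. In particular, $J'_0$ belongs to the family. Given the trials, the set $\{i_j:U_j\le y_j\}$ is stochastically dominated by $X(\hat x)$. Intersecting this set with $J'_0$ gives
$$\mathbb E\rho(X(\hat x))\ge\sum_j\mathbb E\min\{\kappa_j,y_j\}=\mu-\sum_j\mathbb E(\kappa_j-y_j)_+.$$

*Bounding the loss.* Let $J_j^-=J_j\setminus\{i_j\}$, which is determined by $J$ and $\mathcal G_{j-1}$. Put $z_j=\Pr[\omega_j=1\mid\mathcal G_{j-1},J_j^-]$.

The coin of arm $i_j$ is independent of the trials and of $J_j^-$. Given $\mathcal G_{j-1}$ and $J_j^-$, the event $J_{j-1}\ne J_j$ therefore has probability at most $z_j/D$. It is contained in the event $i_j\notin J_j$, which has probability at least $1-1/D$. Hence $\kappa_j\le2z_j/D$.

If $\kappa_j>y_j$, then $z_j>Dy_j/2$, and the binary relative entropy satisfies
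$$\mathrm{KL}(z_j\|y_j)\ge z_j\ln(z_j/y_j)-z_j\ge\tfrac12z_j\ln D.$$
So in all cases $(\kappa_j-y_j)_+\le4\,\mathrm{KL}(z_j\|y_j)/(D\ln D)$. Moreover,
$$\sum_j\mathbb E\,\mathrm{KL}(z_j\|y_j)=\sum_j\mathrm I(\omega_j;J_j^-\mid\mathcal G_{j-1})\le\sum_j\mathrm I(\omega_j;J\mid\mathcal G_{j-1})\le\mathrm H(J).$$
Summing the entropies of the coordinates gives $\mathrm H(J)\le\mu\ln(eN/\mu)\le2\mu\ln N$. The total loss is at most $8\mu/D_0\le\mu/2$, which proves (3).

By (1) and (2), $\mathbb E\rho_k(X(\hat x))\le2^k\mathbb E M$. Now (3) and Lemma 4(b), with $k^*=\lceil\log_2N\rceil$, bound the small arms by $O(D\log N)\mathbb E[M]\Phi$. The marginals of $Z$ are at most $\mathbb E\bar x\in\mathbb E[M]\mathcal P$, so Lemma 4(a) handles the large arms. ∎

## B Proofs of Approximation Bounds

### B.1 Two Elementary Facts

For a one-shot problem with optimum $\Psi$, let $\mathcal P$ consist of the vectors $(p_iz_i)_i$, where $z\in[0,1]^N$ is supported on eligible arms and $\sum\ell_iz_i\le K$.

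**Lemma 9.** Every set $S$ of eligible arms has $G(S)\le(1+24\ell(S)/K)\Psi$. Consequently $\max_{x\in\mathcal P}\mathbb Eg(X(x))\le25\Psi$.

*Proof.* Cut $S$ greedily into consecutive admissible groups. Any two consecutive groups have total load above $K/12$, so there are at most $1+24\ell(S)/K$ groups. The first claim follows because $G$ is subadditive. For the second, average over $S=X(z)$. ∎

**Lemma 10.** Let $\xi_1,\dots,\xi_n$ be adapted Bernoulli variables, each independent of the preceding $\sigma$-field. Let $A=\{i:\xi_i=1\}$, and let $\nu\le n$ be a stopping time. For subadditive $g$,
$$\mathbb Eg(A\cap[\nu])\ge\Pr[\nu=n]\,\mathbb Eg(A).$$

*Proof.* Given the past at $\nu$, the later variables keep their original law. Thus $\mathbb Eg(A\setminus[\nu])\le\Pr[\nu<n]\,\mathbb Eg(A)$. Now apply subadditivity. ∎

### B.2 The Value of the Index Policies

By monotonicity, $R(\mathbf s,\mathbf a)$ is at least each of $f_{11}(\{i:s_i=a_i=1\})$, $f_{10}(\{i:s_i=1\})$ and $f_{01}(\{i:a_i=1\})$. By subadditivity, it is at most their sum.

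**Lemma 11.** For an admissible $S$, the Steady policy for $f_{01}$ has value at least $G(S)$. Each of the other six policies has value $\Omega(\gamma)\,G(S)$.

*Proof.* The first claim holds because $|S|\le K$. Each round $t\in[H,2H)$ has weight $(1-\gamma)\gamma^t\ge\gamma/(32H)$. So it suffices to show that the expected reward at a uniformly random such $t$ is $\Omega(G(S))$.

Consider a two-state chain that starts off, turns on with probability $\alpha$ and turns off with probability $\beta$. Suppose $\alpha+\beta\le1$ and $\delta\ge\beta$. After $L\ge1/(2\delta)$ steps, it is on with probability
$$\alpha\frac{1-(1-\alpha-\beta)^L}{\alpha+\beta}\ge(1-1/e)\,\alpha\min\Big\{L,\frac1{\alpha+\beta}\Big\}\ge\frac14\min\{1,\alpha/\delta\}.\tag{4}$$
Monotone transitions give $\alpha_i^a+\beta_i^{a'}\le1$ whenever $a\le a'$.

**Steady and Idle.** The arms of $S$ evolve independently. By (4) and (1), the expected reward is at least $G(S)/4$.

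**Hold.** Number the arms of $S$ in priority order. The lengths $L_i=\lfloor1/\delta_i^1\rfloor\le H$ are then nonincreasing. Drive each transition by an independent uniform $U$, with the arm on in the next round exactly when $U\le P_i(s,a,1)$.

The *free chain* of arm $i$ uses the same uniforms and is pulled exactly when it is on. It dominates the actual state. Call $i$ *touched* if its free chain is on at some time in $[t-L_i,t]$. Since $t<2H$, this has probability at most $\min\{1,\,2\alpha_i^0/\delta_i^1+\alpha_i^0L_i\}\le3p_i$.

Let $\xi_i$ be the state at time $t$ of the free chain restarted from off at time $t-L_i$. By (4), $\Pr[\xi_i=1]\ge p_i/4$.

Let $\nu$ be the first $i$ such that $K$ of the first $i$ arms are touched, or $|S|$ if there is none. Either $|S|=1$ or the expected number of touched arms is at most $K/4$. Thus $\Pr[\nu=|S|]\ge3/4$.

For $i\le\nu$, the window $[t-L_i,t]$ lies inside the windows of all earlier arms. So fewer than $K$ earlier arms are on at any time in it, and arm $i$ is pulled whenever it is on. If $\xi_i=1$, the arm is therefore on and pulled at time $t$. Lemma 10 and (1) give reward at least $3G(S)/16$.

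**Repair.** Here $G(S)=g(S)$. Use separate independent coins for turning on and for turning off. Number the arms in priority order, and note that later arms do not affect earlier ones.

In the first $2H$ steps, arm $i$ turns on at most $1+2H\beta_i^0\le3H\delta_i^0$ times in expectation. Each pull turns it on with probability $\alpha_i^1$, so it receives at most $3H\ell_i$ pulls in expectation. Unless $|S|=1$, the expected number of these steps in which all $K$ pulls are used is at most $H/4$.

Call a time $t$ *congested* for a set $Q$ of steps if, for some $L\ge1$, more than half of the steps $t-L,\dots,t-1$ lie in $Q$. At most $2|Q|$ times are congested. To see this, take the latest congested time $t$, charge the times $t-L+1,\dots,t$ to the members of $Q$ in its window, and repeat from $t-L$.

Let $\nu$ be the first $i$ such that $t$ is congested for the steps in which the first $i$ arms use all $K$ pulls, or $|S|$ if there is none. Then $\Pr[\nu=|S|]\ge1/2$.

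Condition on $t$ and on the arms before $i$, and suppose $i\le\nu$. With $L=\lfloor1/\delta_i^0\rfloor$, a pull is available to arm $i$ in at least $L/2$ of the last $L$ steps. Its turn-on coin succeeds in one of these steps with probability at least $1-e^{-\alpha_i^1L/2}\ge1-e^{-1/4}$. Independently, its turn-off coin fails in all $L$ steps with probability $(1-\beta_i^0)^L\ge1/4$. So it is on at time $t$ with conditional probability at least $1/20$.

Thin this event to an indicator $\xi_i$ of conditional probability exactly $1/20$. For $i>\nu$, let $\xi_i$ be an independent coin with that probability. Lemma 10 and (1) give reward at least $g(S)/40$. ∎

### B.3 The Value of an Arbitrary Policy

Let $\tau$ be an independent random time with $\Pr[\tau=t]=(1-\gamma)\gamma^{t-1}$ for $t\ge1$. Let $\Psi^*$ be the largest optimum of the six one-shot problems with $g\ne f_{01}$.

**Lemma 12.** Fix any policy. Let $g=f_{11}$ and $Z_t=\{i:s_i^{(t)}=a_i^{(t)}=1\}$, or let $g=f_{10}$ and $Z_t=\{i:s_i^{(t)}=1\}$. Then $\mathbb Eg(Z_\tau)\le O(\log^2N)\Psi^*$.

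*Proof.* Put $n_t=\lceil t/H\rceil$. Then $\mathbb En_\tau\le3$, and $\sum_{k<t}(1-\beta_i^a)^k\le n_t/\delta_i^a$. For $a\in\{0,1\}$, the budget gives
$$\mathbb E\sum_{u<\tau}\sum_i a_i^{(u)}\,\delta_i^a(1-\beta_i^a)^{\tau-1-u}\le2K.\tag{5}$$
Indeed, averaging over $\tau$, the coefficient of $a_i^{(u)}$ is
$$\frac{(1-\gamma)\gamma^u\,\delta_i^a}{1-\gamma(1-\beta_i^a)}\le2(1-\gamma)\gamma^u.$$

*Representing the noise.* Give each pair $(i,u)$ an independent block of uniforms $(U_{i,u,v})_{v\ge u}$. If arm $i$ is off at step $u$ and receives action $a$, it begins an on *spell* when $U_{i,u,u}\le\alpha_i^a$. At a later step $v$ with action $a$, that spell ends when $U_{i,u,v}<\beta_i^a$. This gives the correct law.

Call step $v$ a *threat* to the spell if $U_{i,u,v}<\beta_i^0$. A spell can survive a threat only if the arm is pulled. Call an arm in $Z_t$ *held* if $g=f_{11}$ or if its current spell has survived a threat.

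The expected number of held arms at time $\tau$ is at most $2K$. For $f_{11}$ this follows from the budget. For $f_{10}$, a pull at step $u$ is the last threat before $t$ with probability at most $\beta_i^0(1-\beta_i^0)^{t-1-u}$, so (5) applies.

All arms start off, so every arm in $Z_t$ is in a spell that began at some step $u<t$. We split $Z_t$ into five classes and bound each. Write $C_t$ for the class under discussion. For $a\in\{0,1\}$, let
$$Y_t^a=\{i:\text{ for some }u<t,\ U_{i,u,u}\le\alpha_i^0\text{ and }U_{i,u,v}\ge\beta_i^a\text{ for all }u<v<t\}.$$
This set contains arms independently, with probabilities at most $n_t\min\{1,\alpha_i^0/\delta_i^a\}$.

**Class 1: the spell began without a pull, and the arm is not held.** Here $g=f_{10}$ and $C_t\subseteq Y_t^0$. By (1) and the Idle problem, $\mathbb Eg(C_t)\le n_t\Psi^*$.

**Class 2: the spell began without a pull, and the arm is held.** Here $C_t\subseteq Y_t^1$. Give the arms independent uniform labels in $[n_t]$. Apply Lemma 7 to each label, using the Hold probabilities, and then apply Lemma 9. This gives
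$$\mathbb Eg(C_t)\le O(\log^2N)\,(n_t+\mathbb E|C_t|/K)\,\Psi^*.$$
Averaging over $\tau$ gives the required bound.

**Class 3: the spell began with a pull, and $\alpha_i^1<\delta_i^1$.** Fix $t$ and reveal the policy's own randomness. Then reveal the blocks in order of $u$, and within each $u$ in order of $i$.

For the arms with $\alpha_i^1<\delta_i^1$, trial $(i,u)$ with $u<t$ succeeds if arm $i$ is off and pulled at step $u$, $U_{i,u,u}\le\alpha_i^1$, and $U_{i,u,v}\ge\beta_i^1$ for all $u<v<t$. The state and action at step $u$ are determined by earlier blocks. So the conditional success probability is at most $a_i^{(u)}\alpha_i^1(1-\beta_i^1)^{t-1-u}$. Every arm in $C_t$ has a successful trial.

With the Steady probabilities $p_i=\alpha_i^1/\delta_i^1$, we have $\bar x_i\le n_tp_i$. Therefore $\bar x\in M_t\mathcal P$, where
$$M_t=n_t+\Big\lceil\frac1K\sum_{u<t}\sum_ia_i^{(u)}\delta_i^1(1-\beta_i^1)^{t-1-u}\Big\rceil.$$
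By (5), $\mathbb EM_\tau\le6$. Lemmas 8 and 9 give the required bound.

**Class 4: the spell began with a pull, $\alpha_i^1\ge\delta_i^1$, and the arm is held or is ineligible for Repair.** These arms have Steady probability 1. A pull at step $u$ begins a spell with no threat before $t$ with probability at most $\alpha_i^1(1-\beta_i^0)^{t-1-u}$. Ineligible arms have $\alpha_i^1\le2\delta_i^0$, so (5) gives $\mathbb E|C_\tau|\le2K+4K$. By Lemma 9, $\mathbb Eg(C_\tau)=O(\Psi^*)$.

**Class 5: all remaining arms.** Their spells began with a pull, they are not held, and they are eligible for Repair. In particular $g=f_{10}$. The Repair loads satisfy $\ell_i\alpha_i^1=\delta_i^0$, so the same calculation gives $\mathbb E\ell(C_\tau)\le2K$. Again Lemma 9 gives $\mathbb Eg(C_\tau)=O(\Psi^*)$. ∎

*Proof of Theorem 1.* Let $\Psi_{01}$ be the optimum for $f_{01}$. By Lemma 9, the $f_{01}$ term is at most $25\Psi_{01}$ in every round. The other two terms vanish at time 0. Lemma 12 therefore gives
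$$\mathrm{OPT}\le25\Psi_{01}+O(\log^2N)\,\gamma\Psi^*.$$
Lemma 11 completes the proof. ∎

*Proof of Corollary 1.1.* There are finitely many distinct index policies, so one of them satisfies Theorem 1 along a sequence $\gamma\to1$. In a finite MDP, its value and OPT converge to the corresponding average rewards. Since all transition probabilities are positive, these averages do not depend on the initial state. ∎

## C Proof of Theorem 2

Let $d$ be large, let $q\in[d^4,2d^4]$ be prime, and set $K=\lfloor d^2/16\rfloor$. Then $K^2\le q$.

The arms are the projective points of $\mathbb F_q^{2d}$, which carries a nondegenerate alternating form. A *Lagrangian* is a $d$-dimensional subspace on which the form vanishes. It contains $m=(q^d-1)/(q-1)$ points.

Set $P_i(s,a,1)=p:=1/(q^2m)$ for all $i,s,a$. Let $f(A)$ be the size of the largest pairwise orthogonal subset of $A$, and let the reward be $f(\{i:s_i=a_i=1\})$. In every round $t\ge1$, the on set $Y$ is a fresh $p$-random set.

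**An adaptive policy earns at least $K/2$ per round.** Let $A$ be a uniform $K$-subset of a uniform Lagrangian, and let $A'$ be an independent copy. The variable $Q=p^{-K}\Pr_A[A\subseteq Y]$ satisfies $\mathbb EQ=1$ and
$$\mathbb EQ^2=\mathbb E\,p^{-|A\cap A'|}\le1+\sum_{s=1}^K\binom Ks p^{-s}\,\mathbb E_{T_s}\Pr[T_s\subseteq A],$$
where $T_s$ is a uniform $s$-subset of a Lagrangian.

A $j$-dimensional subspace on which the form vanishes lies in $\prod_{i=1}^{d-j}(q^i+1)$ Lagrangians. This is at most a $q^{-jd/2}$ fraction of all Lagrangians. Writing $\dim T_s$ for the dimension of the span, we obtain
$$\Pr[T_s\subseteq A]\le q^{-d\dim T_s/2}(K/m)^s.$$

Expose the points of $T_s$ one at a time. While their span has dimension at most $d/2$, the next point lies in it with probability at most $q^{-d/2}$. Summing over the at most $2^s$ patterns of dimension increases gives
$$\mathbb E\,q^{-d\dim T_s/2}\le(2q^{-d/2})^s+q^{-d^2/4}.$$
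Since $\binom Ksp^{-s}(K/m)^s\le q^{3s}$,
$$\mathbb EQ^2\le1+\sum_{s\ge1}(2q^{3-d/2})^s+Kq^{-d^2/16}\le2.$$
So $Q>0$ with probability at least $1/2$. In that event $Y$ contains $K$ pairwise orthogonal points, which the planner can pull.

**An index policy earns at most 8 per round.** Consider the 0/1 orthogonality matrix, including its diagonal. Each point is orthogonal to $(q^{2d-1}-1)/(q-1)$ points, which is at most a $1/q$ fraction of all points. Any two distinct points are both orthogonal to exactly $(q^{2d-2}-1)/(q-1)$ points.

The square of the matrix is therefore $q^{2d-2}I$ plus a multiple of the all-ones matrix. Its nontrivial eigenvalues are $\pm q^{d-1}$. Hence a set $S$ contains at most $|S|^2/q+q^{d-1}|S|$ ordered orthogonal pairs.

If $p|S|\le2K$, the expected number of unordered orthogonal pairs of distinct points in $Y\cap S$ is at most $2K^2/q+K/q^2\le3$. The value of $f$ is at most one plus this number of pairs, so $\mathbb Ef(Y\cap S)\le4$.

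Now fix any table chosen before $Y$ is seen, and order the arms by $w_i(1)$. The on arms that get pulled are among the first $K$ on arms in this order. Cut the order into blocks of $2K/p$ arms, the last possibly shorter. Each full block contains at least $K$ on arms with probability at least $1/2$.

Block $j+1$ is therefore reached with probability at most $2^{-j}$, independently of its contents. By subadditivity, the expected reward is at most $\sum_{j\ge0}4\cdot2^{-j}=8$.

The ratio is at least $K/16=\Omega(d^2)$. Given $N$, take the largest $d$ with $(2d^4)^{2d}\le N$, and add arms with the same transitions that contribute no reward. Then $d=\Theta(\log N/\log\log N)$. ∎

## D Proof of Theorem 3

By subadditivity, there are a round $t$ and a target pair $(s,a)$ such that, under an optimal policy,
$$\mathrm{OPT}\le2|\mathcal S|T\gamma^t\,\mathbb Eg(Z).$$
Here $Z$ is the set of arms at the target in round $t$, and $g(A)=f(\{(i,s,a):i\in A\})$.

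Consider independent randomized single-arm policies whose expected total number of pulls is at most $K$ in every round $u\le t$. Let $\mathcal P$ be the downward closure of their vectors of target probabilities. By the occupancy-measure linear program, $\mathcal P$ is a polytope, Markov policies suffice, and $\mathcal P$ contains the marginals of $Z$. Let $h(\theta)=\max_{x\in\mathcal P}\langle\theta,x\rangle$. We use the notation of Appendix A with $g$ in place of $f$.

**The set $Z$ is $h$-dominated.** Fix $\theta\ge0$. Linear programming duality gives prices $c_u\ge0$ such that
$$h(\theta)=K\sum_{u\le t}c_u+\sum_iV_i(0,s_i^{(0)}).$$
Here $V_i$ is the optimal single-arm value when reaching the target pays $\theta_i$ and a pull in round $u$ costs $c_u$. Never pulling shows that $V_i\ge0$. For any action $a_i$ in a round $u<t$, Bellman's inequality gives
$$1+\mathbb E\,V_i(u+1,s_i')\le1+V_i(u,s_i)+c_ua_i\le(1+V_i(u,s_i))\,e^{c_ua_i}.$$
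In round $t$, the same bound holds with $1+\theta_i\mathbf 1[i\in Z]$ on the left. Multiply over the arms, using the independence of transitions and $\sum_ia_i\le K$. Iterating over the rounds gives $\mathbb E\prod_{i\in Z}(1+\theta_i)\le e^{h(\theta)}$.

**We have $\mathbb Eg(Z)\le O(\log^3N)\Phi$.** For $k\ge0$, set $b=5\cdot2^k$, $B=m=D$ and $r=2D^2b$. Suppose $\rho_k(Z)\ge r$ with probability at least $N^{-3}$. Condition on this event, choose $W\subseteq Z$ in $\mathcal F_k$ of size $r$, and take $j$ from Lemma 5. The minimax theorem gives
$$\max_{x\in\mathcal P}\sum_i\min\{q_j(i),Dx_i/r\}=\min_{\theta\in[0,1]^N}\Big(1-\langle q_j,\theta\rangle+\frac Dr h(\theta)\Big).$$
Choose optimizers $x$ and $\theta$ as functions of the first $j$ draws. The common value is at most 1, so $h(\theta)\le r/D$. Lemma 6 gives $\mathbb E\langle q_j,\theta\rangle\le1/8$, and hence
$$\mathbb E\sum_i\big(q_j(i)-Dx_i/r\big)_+\le1/8.$$
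The arms with $q_j(i)>2Dx_i/r$ thus have expected $q_j$-mass at most $1/4$. Every other arm satisfies $Bq_j(i)\le x_i/b$. Since each later draw has law $q_j$ given the first $j$, Lemma 5 applies and contradicts (2).

Therefore $\rho_k(Z)<10D^22^k$ except with probability $N^{-3}$. Lemma 4 with $k^*=\lceil\log_2N\rceil$ now gives $\mathbb Eg(Z)\le O(D^2\log N)\Phi$.

**Enforcing the budget.** Take single-arm Markov policies that attain $\Phi$. Keep each arm independently with probability $\varepsilon=(2T)^{-1/K}/e$. For each kept arm, sample its action for every round and state in advance. Give arm $i$ the index $N+1-i$ wherever it is kept and its sampled action is a pull, and index 0 otherwise.

Run the arms without the budget. Let $\nu$ be the first $i$ such that the first $i$ arms request $K$ pulls in some round $u\le t$, or $N$ if there is none. Then
$$\Pr[\nu<N]\le T(\varepsilon K)^K/K!\le T(e\varepsilon)^K=1/2.$$
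Under the index policy, the first $\nu$ arms receive all their requested pulls through round $t$. By Lemma 10 and (1), the expected reward in round $t$ is at least $\Phi/(2\lceil1/\varepsilon\rceil)=\Omega(T^{-1/K})\,\Phi$. Some realization of the sampled table does at least this well, which proves the theorem. ∎
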